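# The Cost of Detecting Causal Mixtures Through Imperfect Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazaheri, Squires and Uhler (2024) identify a mixture of treatment effects over $k$ latent classes from two proxies. Because recovering a mixture is unstable, they propose the more modest goal of detecting that the effects differ. We determine how much data this can save. When the class is observed, detection takes $\Theta(k^{6/7})$ samples, as for conditional independence testing. We show that any fixed rate $\delta>0$ of proxy error raises the cost to $\Omega(k/\log k)$, even with well-conditioned proxies and three well-separated effect values. For fixed heterogeneity and small $\delta$, the added cost has order $\delta^{4/3}k/\log k$, whether or not a proxy influences treatment. It rises to $\delta^{2/3}k/\log k$ when a proxy may influence the outcome. One family of tests attains these rates up to constants, except in a narrow transition window where it may lose a logarithm.

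## 1 INTRODUCTION

### 1.1 Causal Mixtures

A treatment that works moderately well on average may work perfectly in some sub-populations and fail in others. When the sub-populations are hidden and also confound treatment, the distribution of their effects is called a mixture of treatment effects (MTE). Mazaheri et al. (2024) identify MTEs from two proxies using synthetic potential outcomes (SPOs). They place this task in a four-level hierarchy of assumptions.

**Detection.** Their paper ends by proposing tests for the presence of heterogeneity as a way around the instability of mixture recovery. There is good reason to expect a saving. With $k$ *observed* classes, estimating even the average treatment effect (ATE) requires $\Omega(k/\log k)$ samples (Zeng et al., 2024). Testing conditional independence requires only $\Theta(k^{6/7})$ (Canonne et al., 2018).

**Mislabeled Classes.** We ask whether this saving survives when the proxies are nearly perfect. One application suggested by Mazaheri et al. is finding ineffective batches of a medication. Suppose that there are $k$ batches, and that two registries each record the batch correctly 99% of the time. We show that the remaining 1% removes the polynomial saving.

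### 1.2 Detecting Latent Heterogeneity

**Formal Setting.** A model consists of:

- A latent class $U\in[k]$. Some classes may have probability zero.
- A treatment $T\in\{0,1\}$ with $1/4\le \Pr(T=1\mid U)\le 3/4$.
- Potential outcomes $Y^{(t)}\in[0,1]$ with $Y^{(t)}\perp T\mid U$, and the outcome $Y=Y^{(T)}$.
- Proxies $X,Z\in[k]$.

We observe independent copies of $O=(X,Z,T,Y)$. Write $\tau_u=\mathbb E(Y^{(1)}-Y^{(0)}\mid u)$. The Wasserstein distance from the MTE to the nearest point mass is
$$\mathrm{het}=\min_{\tau}\sum_u\Pr(u)\,|\tau_u-\tau|.$$

**Accurate Proxies.** A proxy $V$ is *$\delta$-accurate* if there is a bijection $f$ from the support of $U$ to the support of $V$ such that, for all $u$ and $t$,
$$\Pr(V=f(u)\mid u,t)\ge1-\delta,\qquad \Pr(U=u\mid V=f(u))\ge 1-\delta .$$
We assume that $X$ and $Z$ are $\delta$-accurate for some $\delta\le1/4$. The bijections and the error probabilities are unknown.

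**Levels.** The four graphs of Mazaheri et al. (2024) impose the following conditions.

1. $U$ is observed, which we represent by $X=Z=U$.
2. $X$, $Z$ and $(T,Y)$ are mutually independent given $U$.
3. $Z\perp Y\mid T,U$ and $X\perp(Z,T,Y)\mid U$. This adds the edge $Z\leftrightarrow T$.
4. $Z\perp (X,Y)\mid T,U$ and $X\perp T\mid U$. This also adds the edge $X\to Y$.

At each level, let $n^*$ be the least sample size at which some test distinguishes $\mathrm{het}=0$ from $\mathrm{het}\ge\varepsilon$, with error probability at most $1/3$ in every such model. The test may depend on $k,\delta,\varepsilon$ and the level.

### 1.3 Contributions

We give lower and upper bounds on $n^*$ at all four levels, with explicit dependence on $k$, $\delta$ and $\varepsilon$. The table shows the result when $\varepsilon$ is a small constant and $\delta$ is either a sufficiently small constant or a negative power of $k$.

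| Level | Order of $n^*$ | Proxy errors are free when |
|---|---|---|
| 1 | $k^{6/7}$ | (no errors) |
| 2 and 3 | $k^{6/7}+\delta^{4/3}\,k/\log k$ | $\delta\le k^{-3/28}$ |
| 4 | $k^{6/7}+\delta^{2/3}\,k/\log k$ | $\delta\le k^{-3/14}$ |

The first row is the rate of Canonne et al. (2018). Our main contribution is the lower bound in the other rows. It holds for binary outcomes and known bijections, even when all effects are promised to lie in $\{-1/4,\,0,\,1/16\}$. We also construct a matching test, and show that no fixed number of additional proxies restores the exponent $6/7$.

Section 3 states the theorems and develops both constructions. Section 4 interprets them level by level.

### 1.4 Related Works

**Proxies and Mixtures.** Kuroki and Pearl (2014) and Miao et al. (2018) identify causal effects from categorical proxies. The latter also give an asymptotic test of the null hypothesis of no effect. Pearl (2022) studies ways of revealing latent heterogeneity. Recent work compares identification strategies (Guo et al., 2025) and estimates effects in latent class models (Saha et al., 2026; Lan et al., 2026). We know of no lower bound for detection in this literature that grows with $k$.

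**Observed Classes.** The closest result is that of Canonne et al. (2018). To our knowledge, their $k^{6/7}$ is the best previous lower bound that applies to our problem. We borrow their tables with three matching moments and their idea of a degree-four test statistic. The $k/\log k$ bound of Zeng et al. (2024) concerns estimation with observed classes. It cannot carry over to detection, which is polynomially cheaper in that setting.

**Tolerant Testing.** Enlarging a null hypothesis to a neighborhood can raise its testing cost to $k/\log k$ (Valiant and Valiant, 2011; Daskalakis et al., 2018). Canonne et al. (2022) quantify this for identity and closeness testing. Our null hypothesis is exact, and the proxy errors can be removed exactly from the population distribution. Our lower bound must therefore be built from models that satisfy every proxy restriction.

**Moment Matching.** The duality between matching moments and approximating by polynomials goes back to Lepski et al. (1999). We use it with Poisson sampling, following Jiao et al. (2015) and Wu and Yang (2016). The main new ingredient is the extrapolation inequality for proxy models in Lemma 3.

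## 2 PRELIMINARIES

**Constants.** The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. Subscripted constants stay fixed. Logarithms are natural.

**Rates.** Set $\eta=0$ at level 1, $\eta=\delta^2$ at levels 2 and 3, and $\eta=\delta$ at level 4. Define
$$\rho=\frac{\sqrt\eta}{\varepsilon},\qquad A=\frac{k^{6/7}}{\varepsilon^{8/7}},\qquad B=k\min\{\rho^{4/3},\rho\}.$$
We work in the range $\varepsilon\ge k^{-1/8}$, where $\varepsilon^{-4}\le A\le k$.

**Tables and Blocks.** The lower bound uses binary outcomes. A *table* is a $2\times2$ matrix with rows indexed by $t$ and columns by $y$. A class whose $(T,Y)$ distribution is proportional to a positive rank-one table $a\otimes b$ has zero effect.

A *block* is an array $\theta\in\mathbb R^{16}$ indexed by $(t,y,x,z)\in\{0,1\}^4$. Its *mass* $|\theta|$ is its $\ell_1$ norm. Write $J_{xz}=e_x\otimes e_z$, so that $S\otimes J_{xz}$ places the table $S$ at proxy values $(x,z)$.

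**Null Blocks.** Fix a level and $\delta$. A block is *null* if it is a nonnegative multiple of the observed distribution of a model at that level with $U\in\{0,1\}$, identity bijections, and all effects zero. The zero block is null. If several models are placed on disjoint sets of labels and mixed, the result keeps the level, the overlap and the accuracy.

It is enough to specify the distribution of $(U,X,Z,T,Y)$. Valid potential outcomes are then obtained by drawing $Y^{(t)}$ from the distribution of $Y$ given $(U,X,T=t)$, independently of $(Z,T)$ given $(U,X)$.

**Polynomials.** Let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$. We use three standard facts.

- **(P1)** Fix a box with nonempty interior. Suppose that a polynomial is bounded by $1$ on the box and has degree at most $D\ge1$ in each variable. Then the absolute values of its coefficients sum to at most $C^D$, where $C$ depends only on the box.
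- **(P2)** A polynomial of degree at most $L$ that is bounded by $1$ on an interval of length $\Lambda$ has derivative bounded by $2L^2/\Lambda$ there.
- **(P3)** A polynomial of degree at most $L$ that is bounded by $1$ on $[-1,1]$ is bounded by $\mathsf T_L(|x|)\le(|x|+\sqrt{x^2-1})^L$ at each real $|x|\ge1$.

Fact (P1) follows from Lagrange interpolation at equally spaced points in each variable. The other two are the inequalities of Markov and Chebyshev (Rivlin, 1990).

## 3 THE COST OF DETECTION

Throughout, $\varepsilon_0$ is a sufficiently small absolute constant.

**Theorem 1 (Lower Bound).** *At every level, if $k^{-1/8}\le\varepsilon\le\varepsilon_0$ and $0\le\delta\le1/4$, then*
$$n^*\ge c\left(A+\frac{B}{\log k}\right).$$

**Theorem 2 (Upper Bound).** *There is an absolute constant $c_0>0$ such that, if also $\eta\le c_0\varepsilon$, then*
$$n^*\le C\left(A+\frac{B}{\log(e+B/A)}\right).$$

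The bounds agree up to constants when $B=O(A)$, and also when $B\ge Ak^{\Omega(1)}$. In the window between these cases they differ by at most a factor $O(\log k)$.

### 3.1 Main Insight

Merging two classes with zero effect can produce a table with nonzero effect. Suppose that one class reports the label of the other with probability $s$. At $s=1$, the data look exactly like a single class that has perfect proxies and responds to treatment.

Our model permits only $s\le\delta$. However, the moments of a block are polynomials in $s$. Their values at $s=1$ are therefore signed combinations of their values at permitted error rates. We assign the positive part of this combination to one hypothesis and the negative part to the other. Slightly mislabeled classes with no effect then mask the classes that have one.

The masking classes use up probability mass and labels, and these two budgets give the two terms in $B$. The main task is to bound the size of the signed combination.

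### 3.2 Extrapolating from Null Blocks

**Lemma 3 (Extrapolation).** *Let $\eta>0$. Let $H$ be a homogeneous polynomial of degree $j\ge1$ on $\mathbb R^{16}$ with $|H|\le1$ on all null blocks of mass one. Then every probability table $S$ satisfies*
$$|H(S\otimes J_{00})|\le C^j\eta^{-j/2}.$$

*Proof.* Write $h(S)=H(S\otimes J_{00})$ and $d=(1,-1)$. We first prove that
$$|h(a\otimes b+\eta\,w\otimes d)|\le C^j\qquad\text{for all }a,b,w\in[-4,4]^2. \tag{1}$$

We use two classes with tables $S_0=a\otimes b$ and $S_1=a'\otimes b'$. For now, let $a,b,a',b'\in[1,2]^2$ and $\alpha\in[0,1/8]$. Each class has zero effect, mass in $[4,16]$, and treatment probability in $[1/3,2/3]$.

*Levels 2 and 3.* Class 0 has perfect proxies, and each proxy of class 1 errs independently with probability $\delta\alpha$:
$$\theta=S_0\otimes J_{00}+S_1\otimes q\otimes q,\qquad q=\delta\alpha\, e_0+(1-\delta\alpha)e_1. \tag{2}$$
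Given that a proxy equals $0$, class 1 has probability at most $16\delta\alpha/4\le\delta$. Only class 1 produces the value $1$. Hence $\theta$ is null at level 2, and so at level 3.

*Level 4.* Let $\beta\in[1/16,1/8]$ and $w\in[0,1/16]^2$. Set $G=\delta(\beta S_0-w\otimes d)$, so that $0\le G\le S_0$ entrywise. Define
$$\theta=\underbrace{(S_0-G)\otimes J_{00}+G\otimes J_{10}}_{\text{class }0}+\underbrace{S_1\otimes\big(\delta\alpha J_{10}+(1-\delta\alpha)J_{11}\big)}_{\text{class }1}. \tag{3}$$
In class 0, $Z$ is constant. The row sums of $G$ are $\delta\beta$ times those of $S_0$, so $X$ errs with probability $\delta\beta$ in both treatment arms. In class 1, $X$ is constant and $Z$ errs independently with probability $\delta\alpha$. Given any value of either proxy, the wrong class has probability at most $\delta/2$. The $(T,Y)$ tables of the two classes are still $S_0$ and $S_1$. Hence $\theta$ is null at level 4.

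*Merging the classes.* In either case, $H(\theta)$ is a polynomial of total degree at most $4j$ in the parameters other than $\delta$. It is bounded by $32^j$ on a box that does not depend on $\delta$. By (P1), the absolute values of its coefficients sum to at most $C^j$.

Write $\eta=\delta^\kappa$, with $\kappa=2$ in (2) and $\kappa=1$ in (3). A monomial of total degree $i$ in $a'$ has degree at most $\kappa i$ in $\alpha$. Now take any $a,b,w\in[-4,4]^2$ and substitute
$$\alpha=1/\delta,\qquad a'=\eta w,\qquad b'=d,\qquad\beta=0 .$$
The factor $\eta^i$ cancels every negative power of $\delta$, so each monomial is at most $4^{4j}$ in absolute value. Both (2) and (3) become $(a\otimes b+\eta\,w\otimes d)\otimes J_{00}$. In (3), this is because the two contributions at $J_{10}$ cancel. This proves (1).

*Arbitrary perturbations.* Let $a,b\in[1,2]^2$ and $\Delta\in[0,1]^{2\times2}$. Let $\bar a\in[0,1]^2$ be the vector of row sums of $\Delta$, divided by $b_0+b_1$. The table $\Delta-\bar a\otimes b$ has zero row sums, so it equals $w\otimes d$ for some $w\in[-2,2]^2$. Thus
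$$a\otimes b+\eta\Delta=(a+\eta\bar a)\otimes b+\eta\,w\otimes d,$$
and (1) gives $|h(a\otimes b+\eta\Delta)|\le C^j$.

Expand $h(P+Q)=\sum_{i=0}^jh_i(P,Q)$, where $h_i$ has degree $j-i$ in $P$ and degree $i$ in $Q$. Apply (P1) to $h(a\otimes b+\eta\Delta)$ as a polynomial in $(a,b,\Delta)$, and keep the terms of degree $i$ in $\Delta$. This gives
$$|h_i(a\otimes b,\Delta)|\le C^j\eta^{-i} \tag{4}$$
whenever all entries of $a,b,\Delta$ lie in $[-1,1]$.

*Halving the exponent.* Write $S=P+Q$, where $P$ and $Q$ each retain one row of $S$. Both have the form $a\otimes b$ with entries of $a,b$ in $[0,1]$. Since $h_i(P,Q)=h_{j-i}(Q,P)$, we may apply (4) in either order:
$$|h_i(P,Q)|\le C^j\eta^{-\min(i,j-i)}\le C^j\eta^{-j/2}.$$
Summing over $i$ completes the proof. ∎

### 3.3 Masking Heterogeneity

The first three moments can be matched without proxy errors, by a device of Canonne et al. (2018). With $\tilde t=2t-1$ and $\tilde y=2y-1$, define
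$$S(s)_{ty}=\frac14\left(1+\frac s4(\tilde t+\tilde y)+\frac{\tilde t\tilde y}{16}\right),\qquad |s|\le2 .$$
This is a probability table with treatment probability $1/2+s/8$ and effect $(1-s^2)/(16-s^2)$.

For $\lambda>0$, define two distributions of the block $\lambda S(s)\otimes J_{00}$:

- Under $\pi_0$, $s=\pm1$ with equal probability. The effect is $0$.
- Under $\pi_1$, $s=0$ with probability $3/4$ and $s=\pm2$ with probability $1/8$ each. The effects are $1/16$ and $-1/4$.

The table is affine in $s$, and the first three moments of $s$ are $0,1,0$ in both cases. Hence $\pi_0$ and $\pi_1$ agree on polynomials of degree at most three. Null blocks let us match many more moments.

**Lemma 4 (Masking).** *Let $\eta>0$ and $L\ge4$, and suppose that $\xi=L\lambda/\sqrt\eta$ is at most a sufficiently small constant. There are finitely supported probability distributions $\omega_0,\omega_1$ on null blocks of mass at most $L/20$ such that*

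1. *$\int|\theta|\,d\omega_i\le C\xi^4/L$ for $i=0,1$;*
2. *$\pi_0+\omega_0$ and $\pi_1+\omega_1$ agree on all polynomials of degree at most $L$.*

*Proof.* Let $\mathcal N$ be the set of null blocks with mass in $I=[1/(20L),\,L/20]$. Let $\mathcal H$ be the space of polynomials of degree at most $L$ that vanish at $0$. Define $\ell(H)=\int H\,d(\pi_1-\pi_0)$ on $\mathcal H$.

Suppose that $H\in\mathcal H$ satisfies $|H(\theta)|\le|\theta|$ on $\mathcal N$, and let $H_j$ be its homogeneous part of degree $j$. For a null block $\vartheta$ of mass one, the polynomial
$$x\mapsto H(x\vartheta)/x=\sum_{j=1}^L H_j(\vartheta)x^{j-1}$$
is bounded by $1$ on $I$. By (P3), it is bounded by $\big(\frac{L+1}{L-1}\big)^L\le9$ on $[0,L/20]$. Repeated use of (P2) gives $|H_j(\vartheta)|\le9(40L)^{j-1}$. Lemma 3 then gives
$$|H_j(\lambda S\otimes J_{00})|\le (C\xi)^j/L$$
for every probability table $S$. Since $\ell(H_j)=0$ for $j\le3$, summing over $j\ge4$ yields $|\ell(H)|\le M$, where $M=C\xi^4/L$.

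Let $\mathcal K$ be the convex hull of the functionals $H\mapsto\pm H(\theta)/|\theta|$ for $\theta\in\mathcal N$. By the separating hyperplane theorem, the preceding bound places $\ell/M$ in the closure of $\mathcal K$. This set is convex, symmetric and finite-dimensional, so its closure lies in $2\mathcal K$. Therefore $\ell(H)=\int H\,d\omega$ for a finitely supported signed measure $\omega$ on $\mathcal N$ with $\int|\theta|\,d|\omega|\le2M$.

The total weight of $|\omega|$ is at most $40LM=C\xi^4\le1$. Let $\omega_0$ and $\omega_1$ be its positive and negative parts, each completed to a probability distribution by adding weight at the zero block. ∎

Appendix B combines about $k/2$ independent blocks, with $L\asymp\log k$, to prove Theorem 1.

### 3.4 A Matching Test

We stratify on $V=X$ at levels 1–3 and on $V=Z$ at level 4. In the analysis, we label each stratum by its class. For $\tau\in[-1,1]$ and independent observations $O,O'$, define
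$$K_\tau(O,O')=T(1-T')(Y-Y'-\tau)\,\mathbb 1(Z=Z'),\qquad D_v(\tau)=\mathbb E(K_\tau\mid V=V'=v).$$

**Lemma 5 (Matched Contrasts).** *There are numbers $w_v\ge1/20$ such that, for all $\tau\in[-1,1]$,*
$$|D_v(\tau)-w_v(\tau_v-\tau)|\le10\eta .$$

*Proof.* Let $p_v=\Pr(T=1\mid U=v)$, and note that $|K_\tau|\le2$.

At levels 1–3, the event $U=U'=v$ contributes $w_v(\tau_v-\tau)$, where
$$w_v=\Pr(U=v\mid X=v)^2\,p_v(1-p_v)\Pr(Z=Z'\mid U=U'=v,\,T=1,\,T'=0).$$
This is at least $\frac3{16}(1-\delta)^4\ge1/20$. Both classes differ from $v$ with probability at most $\delta^2$. Exactly one differs with probability at most $2\delta$. In that case $Z=Z'$ requires a further error, which has conditional probability at most $2\delta$. The remainder is therefore at most $2(\delta^2+4\delta^2)$. It vanishes at level 1.

At level 4, the independence $Z\perp Y\mid T,U$ shows that the event $U=U'=v$ contributes $w_v(\tau_v-\tau)$ with
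$$w_v=\prod_{t=0,1}\Pr(U=v,T=t\mid Z=v)\ge(1-\delta)^4p_v(1-p_v)\ge1/20 .$$
The complementary event has probability at most $2\delta$. ∎

We will estimate weighted sums of $D_v(\tau)^2$. The weights must limit the bias from common strata without erasing the signal from rare ones. To gain the logarithmic factor, they must change behavior at an expected count of $1/L$, far below one observation.

**Lemma 6 (Weights).** *For each integer $L\ge1$ and $p\in\{3,4\}$, there is an explicit function $\psi_p$ on the nonnegative integers, zero for $N<4$, such that*
$$|\psi_p(N)|\le C^LN,\qquad|\psi_p(N+1)-\psi_p(N)|\le C^L.$$
*For every $\lambda\ge0$ and $N\sim\mathrm{Poisson}(\lambda)$, it satisfies*
$$\frac{c\,\lambda^4}{(1+L\lambda)^p}\le\mathbb E\,\psi_p(N)\le\frac{C\lambda^4}{(1+L\lambda)^p}.$$

Appendix A gives the test. Appendix C proves Lemma 6 and Theorem 2.

## 4 THE HIERARCHY OF DETECTION

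Homogeneity is identifiable at every level. With indicator features on the supports, the proxy matrices are strictly diagonally dominant after relabeling, so the rank conditions for SPOs hold. The first-moment SPO coefficients $\gamma$ of Mazaheri et al. (2024) satisfy $\sum_x\Pr(x\mid u)\gamma_x=\tau_u$. By invertibility, $\tau_u$ is constant exactly when $\gamma_x$ is constant. The levels differ in the data needed to check this.

**Level 1: Observed Classes.** Here $B=0$ and $n^*\asymp A$. The contrasts $D_v$ all vanish at the common effect under homogeneity, so the only obstacle is sampling noise.

**Level 2: Independent Proxies.** For fixed $\varepsilon$ and fixed small $\delta>0$, we have $n^*\asymp k/\log k$. This is within a logarithm of the cost of recovering the whole MTE. Indeed, treating $Z$ as the class changes each effect by $O(\delta)$ and the weights by $O(\delta)$ in total variation. Empirical frequencies and means then estimate the MTE to Wasserstein error $O(\delta+\sqrt{k/n})$.

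**Level 3: A Proxy Linked to Treatment.** The lower bound (2) uses no edge between $Z$ and $T$, while Lemma 5 allows one. This edge changes neither of our bounds.

**Level 4: A Proxy Affecting the Outcome.** In (3), class 0 can choose its errors in $X$ according to the outcome. After extrapolation, these errors cancel the trace that class 1 leaves in the cell where the proxies disagree. One error now does the work of two, and $\delta^{4/3}$ becomes $\delta^{2/3}$. The level 4 test never reads $X$. Where our bounds match, the outcome proxy therefore saves at most a constant factor in the worst case.

## 5 DISCUSSION

**More Proxies.** Appendix D treats $r$ conditionally independent proxies and obtains $\eta=\delta^r$. For fixed $\varepsilon$ and small $\delta$, the second term becomes $\delta^{2r/3}k/\log k$. Each proxy raises the power of $\delta$, but the dependence on $k$ remains nearly linear.

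**The Source of Difficulty.** Our hard models have at most three distinct effects, and their proxy matrices are close to the identity. Separation of the effects and good conditioning do not make detection cheap. The cost depends on the number of confounding classes, even when those classes share very few causal responses.

**Remaining Gaps.** We do not determine the logarithmic factor when $B/A$ grows more slowly than every power of $k$, and we do not treat $\varepsilon<k^{-1/8}$. The lower bound holds for $\eta>c_0\varepsilon$, but we prove no matching upper bound there. The constants in our test are not optimized for practical use.

## A Algorithm Pseudocode

The parameters $n$, $L$ and $c_1$ are chosen in Appendix C.2.

1. Draw $\mathrm{Poisson}(n)$ observations and stratify them by $V$. Let $N_v$ be the size of stratum $v$.
2. Let $Q_v(\tau)$ be the average of $K_\tau(O_1,O_2)K_\tau(O_3,O_4)$ over ordered quadruples of distinct observations in stratum $v$. Set $Q_v=0$ if $N_v<4$.
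3. For $p=3,4$, compute $\widehat F_p(\tau)=\sum_v\psi_p(N_v)Q_v(\tau)$.
4. Form the quadratic polynomial
$$\widehat\Psi(\tau)=\frac{L^3}{n\varepsilon^2}\widehat F_3(\tau)+\frac{k^3}{(n\varepsilon)^4}\widehat F_4(\tau).$$
5. Report heterogeneity if $\min_{|\tau|\le1}\widehat\Psi(\tau)\ge c_1/2$.

## B Lower Bound Proof

### B.1 From Blocks to Models

Let $n\ge1$ be an integer. Set $m=\lfloor(k-1)/2\rfloor$ and $\lambda=6000\,n\varepsilon/k$. We take $\varepsilon_0\le1/6000$. Since $k\ge\varepsilon_0^{-8}$, the integer $m$ is large and $m\ge k/3$.

**Lemma 7.** *Let $\omega_0,\omega_1$ be finitely supported distributions on null blocks with $m\int|\theta|\,d\omega_i\le n$. Draw $\theta$ from $\frac12(\pi_i+\omega_i)$, and then draw independent Poisson counts with means given by its entries. Let $P_i$ be the distribution of the counts. If $\mathrm{TV}(P_0^{\otimes m},P_1^{\otimes m})\le1/10$, then $n^*>n$.*

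*Proof.* Under hypothesis $i$, draw $m$ independent blocks from $\frac12(\pi_i+\omega_i)$ and place them on disjoint pairs of labels. On one further label, add a class of mass $10n$ with perfect proxies and a uniform table. Dividing by the total mass $W$ gives a valid model. Under hypothesis 0, all effects are zero.

The expected mass of the $m$ blocks is at most $m\lambda/2+n/2\le n$. Hence $W\le60n$ with probability at least $0.98$. Under hypothesis 1, each block has effect $1/16$ with probability $3/8$ and effect $-1/4$ with probability $1/8$. With probability at least $0.98$, there are at least $m/10$ blocks of each kind. On these two events,
$$\mathrm{het}\ge\frac{m\lambda}{10W}\cdot\frac5{16}\ge\varepsilon .$$

Include Poisson counts for the added class, whose distribution is the same under both hypotheses. Given the model, all the counts, listed in random order, form an i.i.d. sample of size $\mathrm{Poisson}(W)$. Since $W\ge10n$, this size is at least $n$ with probability at least $0.99$.

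A valid test applied to the first $n$ observations would distinguish the hypotheses with total error at most $2/3+0.06$. Every test has total error at least $1-\mathrm{TV}\ge0.9$, a contradiction. ∎

### B.2 Proof of Theorem 1

It suffices to prove the two terms separately.

**The Term $B/\log k$.** Assume $\eta>0$. Let $L=\lceil\log(10k)\rceil$ and suppose that $nL\le c_2B$ for a small constant $c_2$. Put $\nu=nL/k$, so that $\nu\le c_2\rho$ and $\nu^3\le c_2^3\rho^4$. Then
$$\xi=\frac{L\lambda}{\sqrt\eta}=\frac{6000\,\nu}{\rho}\le6000\,c_2,$$
so Lemma 4 applies. Its distributions satisfy
$$m\int|\theta|\,d\omega_i\le\frac{Ck\xi^4}{L}\le Cn\frac{\nu^3}{\rho^4}\le n .$$

Let $\sigma=\frac12(\pi_1+\omega_1-\pi_0-\omega_0)$. This signed measure annihilates polynomials of degree at most $L$. It has total absolute weight at most $2$ and is supported on $|\theta|\le L/20$. For a count vector $N$, in multi-index notation,
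$$P_1(N)-P_0(N)=\sum_{i\ge0}\int\frac{(-|\theta|)^i}{i!}\frac{\theta^N}{N!}\,d\sigma .$$
Because $|\theta|$ is linear on nonnegative blocks, the terms with $i+|N|\le L$ vanish. Summing the others by the multinomial theorem gives
$$\mathrm{TV}(P_0,P_1)\le\frac12\sum_{j>L}\int\frac{(2|\theta|)^j}{j!}\,d|\sigma|\le\sum_{j>L}\left(\frac e{10}\right)^j\le e^{-L}.$$
The product distributions are thus within $me^{-L}\le1/10$, and Lemma 7 gives $n^*>n$.

**The Term $A$.** This is the construction of Canonne et al. (2018), which we verify for our model. Suppose that $n\le c_2A$. Then $n\le k$ and $\lambda\le1$. Let $\omega_0=\omega_1$ produce a uniform table of mass one at $J_{00}$ with probability $n/k$, and the zero block otherwise. The mass condition of Lemma 7 holds.

Only four counts can be nonzero. For such a count vector $N$,
$$P_0(N)\ge\frac{n}{2ek}\frac{4^{-|N|}}{N!},\qquad|P_1(N)-P_0(N)|\le\frac{\lambda^{|N|}}{N!}.$$
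The difference vanishes for $|N|\le3$, because $\pi_0$ and $\pi_1$ share three moments and all their blocks have mass $\lambda$. Hence
$$m\,\chi^2(P_1\|P_0)\le\frac{2ek^2}{n}\sum_{j\ge4}\frac{(16\lambda^2)^j}{j!}\le C\left(\frac nA\right)^7 .$$
Finally, $4\,\mathrm{TV}(P_0^{\otimes m},P_1^{\otimes m})^2\le(1+\chi^2(P_1\|P_0))^m-1$. For small $c_2$, Lemma 7 again gives $n^*>n$. ∎

## C Upper Bound Proof

### C.1 Proof of Lemma 6

Define
$$R(s)=\frac{1-\mathsf T_L(1-2s)/\mathsf T_L(1+2/L^2)}{1+L^2s}.$$
The numerator vanishes at $s=-1/L^2$, so $R$ is a polynomial of degree $L-1$. Convexity of $\mathsf T_L$ on $[1,\infty)$ and $\mathsf T_L'(1)=L^2$ give $\mathsf T_L(1+2/L^2)\ge3$. Therefore
$$2/3\le(1+L^2s)R(s)\le4/3\qquad\text{on }[0,1].$$
Write $R(1-x)=\sum_{i<L}r_ix^i$. By (P1), $\sum_i|r_i|\le C^L$.

Let $\varphi$ equal $4Lr_i$ on $[\frac{i}{4L},\frac{i+1}{4L})$ for $0\le i<L$, and zero elsewhere. With $y=\lambda/(4L)$ and $s=1-e^{-y}$, its Laplace transform is
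$$g(\lambda)=\int e^{-\lambda x}\varphi(x)\,dx=\frac syR(s)=\frac{(1+L^2s)R(s)}{y/s+L\lambda/4}.$$
Since $1\le y/s\le1+y$, we obtain $c/(1+L\lambda)\le g(\lambda)\le C/(1+L\lambda)$.

For $p=3,4$, let $\varphi_p$ be the $p$-fold convolution of $\varphi$. It is supported on $[0,1]$, has Laplace transform $g^p$, and satisfies $|\varphi_p(x)|\le C^Lx^2$. Writing $(N)_i$ for the falling factorial, define
$$\psi_p(N)=(N)_4\int_0^1(1-x)^{N-4}\varphi_p(x)\,dx\qquad(N\ge4).$$
The Poisson generating function gives $\mathbb E\,\psi_p(N)=\lambda^4g(\lambda)^p$, which proves the bounds on the expectation.

The beta integral $(N)_4\int_0^1x^2(1-x)^{N-4}dx=2N$ gives $|\psi_p(N)|\le C^LN$. For $N\ge4$,
$$\psi_p(N+1)-\psi_p(N)=\int_0^1\left[4(N)_3(1-x)^{N-3}-(N)_4\,x(1-x)^{N-4}\right]\varphi_p(x)\,dx .$$
The two terms in brackets integrate against $x^2$ to $8$ and $6$. This bounds the increment by $C^L$. For $N\le3$, the increment is zero or $\psi_p(4)$. ∎

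### C.2 Proof of Theorem 2

Let $\lambda_v=n\Pr(V=v)$. Given $N_v\ge4$, the statistic $Q_v(\tau)$ is unbiased for $D_v(\tau)^2$. Hence
$$F_p(\tau):=\mathbb E\widehat F_p(\tau)=\sum_v\lambda_v^4\,g(\lambda_v)^pD_v(\tau)^2\ge0 .$$
Write $\Psi=\mathbb E\widehat\Psi$.

**Signal.** Suppose that $\mathrm{het}\ge\varepsilon$, and fix any $\tau\in[-1,1]$. We have $\lambda_v\ge\frac34n\Pr(U=v)$. For $c_0\le1/800$, Lemma 5 gives
$$\sum_v\lambda_v|D_v(\tau)|\ge n\left(\frac{3\varepsilon}{80}-10\eta\right)\ge\frac{n\varepsilon}{40}.$$
If the strata with $L\lambda_v\le1$ supply at least half of this sum, then $|D_v|\le2$ and Hölder's inequality give
$$F_4(\tau)\ge c\sum_{L\lambda_v\le1}(\lambda_v|D_v(\tau)|)^4\ge\frac{c(n\varepsilon)^4}{k^3}.$$
Otherwise, Cauchy–Schwarz and $\sum_v\lambda_v=n$ give
$$F_3(\tau)\ge\frac c{L^3}\sum_{L\lambda_v>1}\lambda_vD_v(\tau)^2\ge\frac{cn\varepsilon^2}{L^3}.$$
Thus $\Psi(\tau)\ge c_1$ for all $\tau\in[-1,1]$, where $c_1>0$ is an absolute constant.

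**Bias.** Suppose that all effects equal $\tau^*$. Lemma 5 gives $|D_v(\tau^*)|\le10\eta$. Lemma 6 gives
$$\sum_v\lambda_v^4g(\lambda_v)^3\le\frac{Cn}{L^3},\qquad\sum_v\lambda_v^4g(\lambda_v)^4\le C\min\left\{\frac n{L^3},\frac k{L^4}\right\}.$$
Since $\rho^4=\eta^2/\varepsilon^4$, it follows that
$$\Psi(\tau^*)\le C\frac{\eta^2}{\varepsilon^2}+C\min\left\{\left(\frac{\rho^{4/3}k}{nL}\right)^3,\left(\frac{\rho k}{nL}\right)^4\right\}.$$
This is at most $c_1/4$ when $c_0$ is small and $nL$ is at least a large constant times $B$.

**Noise.** We have $|Q_v|\le4$. Adding an observation to a stratum of size $N\ge4$ changes $Q_v$ by at most $32/(N+1)$, because a fraction $4/(N+1)$ of the quadruples contain it. By Lemma 6, adding any observation therefore changes $\widehat F_p(\tau)$ by at most $C^L$.

The Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18) bounds the variance of a square-integrable function of a Poisson process. The bound is the expected squared change from adding one point, integrated against the intensity. Our intensity has total mass $n$, so $\mathrm{Var}\,\widehat F_p(\tau)\le C^Ln$.

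A quadratic on $[-1,1]$ is bounded by a constant times its largest absolute value at $-1,0,1$. Apply Chebyshev's inequality at these three points, for both values of $p$. For $n\ge A$, with probability at least $0.9$,
$$\sup_{|\tau|\le1}|\widehat\Psi(\tau)-\Psi(\tau)|\le C^L\left(\frac{L^3}{\sqrt{n\varepsilon^4}}+\left(\frac An\right)^{7/2}\right)\le C_1^L\sqrt{\frac An}. \tag{5}$$
Here $C_1\ge e$ is an absolute constant, and we used $\varepsilon^{-4}\le A$.

**Parameters.** For a large constant $C_2$, take
$$L=\left\lceil\frac{\log(e+B/A)}{4\log C_1}\right\rceil,\qquad n=\left\lceil C_2\left(A+\frac B{\log(e+B/A)}\right)\right\rceil .$$
Then $nL\ge C_2B/(4\log C_1)$, so the bias is at most $c_1/4$. Also,
$$C_1^{2L}\le C_1^2\sqrt{e+B/A}\le C\left(1+\frac{B/A}{\log(e+B/A)}\right)\le\frac{C}{C_2}\cdot\frac nA .$$
The right side of (5) is therefore below $c_1/4$, and the test is correct with probability at least $0.9$.

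The Poisson sample size exceeds $10n$ with probability at most $0.1$. A fixed sample of size $10n$ thus gives error probability at most $0.2$. ∎

## D Additional Proxies

**Proposition 8.** *Fix $r\ge1$. Suppose that there are $r$ proxies, each $\delta$-accurate, and that they and $(T,Y)$ are mutually independent given $U$. Theorem 1 holds with $\eta=\delta^r$. So does Theorem 2, provided that $\delta^{\min(r,2)}\le c_0\varepsilon$. All constants may depend on $r$.*

*Proof.* For the lower bound, blocks now have $4\cdot2^r$ entries. In (2), replace $J_{00}$ by $e_0^{\otimes r}$ and $q\otimes q$ by $q^{\otimes r}$. The polynomial $H(\theta)$ has total degree at most $(r+2)j$. A monomial of degree $i$ in $a'$ has degree at most $ri$ in $\alpha$. The proof of Lemma 3 therefore applies with $\kappa=r$. Lemma 4 and Appendix B are unchanged.

For the upper bound with $r=1$, use the level 4 test. For $r\ge2$, stratify on the first proxy and let $Z$ be the tuple of the others. Split $D_v(\tau)$ according to $(U,U')$:

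- The event $U=U'=v$ contributes $w_v(\tau_v-\tau)$, with $w_v\ge\frac3{16}(1-\delta)^{2r}$.
- The event $U\ne U'$ contributes at most $2(2\delta)^r$ in absolute value, since every proxy needs an error in order to agree.
- The event $U=U'\ne v$ contributes at most $2\delta^2$ in absolute value, and exactly zero when all effects equal $\tau$.

Hence $|D_v(\tau^*)|\le C\eta$ under homogeneity. When $\mathrm{het}\ge\varepsilon$, we have $\sum_v\lambda_v|D_v(\tau)|\ge cn\varepsilon$ for every $\tau\in[-1,1]$. These are the only consequences of Lemma 5 used in Appendix C.2. ∎
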